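# HIDDEN CONVEXITY AND A SHARP RISK-AVERSION THRESHOLD FOR PORTFOLIO CHOICE UNDER HIGH-WATER-MARK MARGIN RULES

Claude

*Autonomous unpublished manuscript*

We study portfolio choice when the initial margin exceeds the maintenance margin. In a continuous-time model of Regulation T with a single interest rate, the position limit of a long-only or short-only account without withdrawals depends on its equity and its peak equity. The budget set need not be convex. For a class of such rules, in possibly incomplete Itô markets with bounded coefficients, we show that a power transformation makes the budget set convex, and we identify the largest exponent $a^*$ that works in all markets. For utilities of terminal wealth with relative risk aversion at least $1-a^*$ and polynomially bounded marginal utility, we obtain an optimal policy, a necessary and sufficient martingale condition, and a solution of the dual problem. Every CRRA investor below this threshold strictly gains from fair gambling in some market. With a 50 percent initial margin, the threshold is $1/2$ for long accounts and $3/2$ for short accounts. Optimal consumption plans exist if withdrawals reduce the peak pro rata, $a^*\ge0$, and relative risk aversion is at least one. If a Regulation T account debits withdrawals dollar for dollar, or mixes long and short positions, no CRRA coefficient rules out gambling.

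Key Words: initial margin, maintenance margin, portfolio optimization, Azéma–Yor processes, martingales, convex duality

## 1. INTRODUCTION

A margin account is subject to two tests. The initial margin, 50 percent under Regulation T, applies to new commitments. The lower maintenance margin applies at all times. Brokers administer the first test through a *special memorandum account* (SMA), which records unused credit. Equity in excess of the initial requirement is credited to the SMA, and a later adverse price move does not remove the credit (12 CFR §§220.4–220.5; see Fortune 2000 for a survey of margin practice). Two investors with the same wealth can therefore face different position limits.

Cuoco and Liu (2000) established existence and a martingale characterization of optimal policies when the two margins coincide. In their footnote 2 they set aside the case of distinct margins because of its path dependence. That case also presents a more basic difficulty. Past peaks of equity raise the credit limit, and the peak of an average is in general below the average of the peaks. The average of two admissible strategies can thus be inadmissible, and convex duality does not apply directly.

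We determine how much of the theory survives. Long-only and short-only Regulation T accounts without withdrawals belong to a class of rules that depend on equity and its running maximum. Each rule in the class has an *index* $a^*\le1$, which does not depend on the market. With initial margin $\lambda$, the index is $\lambda$ for a long account and $-\lambda$ for a short account. For markets with bounded coefficients, we prove three main results.

1. The power mean of order $a^*$ of admissible wealth processes is dominated by an admissible wealth process. No higher order works in all markets (Theorems 1 and 4).
2. Suppose that utility of terminal wealth has relative risk aversion at least $1-a^*$ and satisfies a growth condition. Then an optimal policy exists, and optimality is equivalent to a martingale condition. The condition involves two shadow prices and a term that acts only at peaks of equity (Theorems 2 and 3).
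3. Below the threshold $1-a^*$, there are markets in which a CRRA investor strictly prefers to bet on stocks that pay no premium and carry no information about the future (Theorem 4). For Regulation T accounts with at least two stocks, the problem can then fail to have a unique solution (Corollary 2).

In particular, a logarithmic investor who buys on margin faces a concave program in disguise, while a logarithmic short seller may gamble. We also show that the restrictions on the Regulation T account cannot simply be dropped. With dollar-for-dollar withdrawals, or with long and short positions together, every CRRA investor gambles in some example (Theorem 6).

Earlier duality results for constrained investors rely on convex constraints. These include Cvitanić and Karatzas (1992), Cuoco and Liu (2000), Larsen and Žitković (2013), and Li and Zheng (2018). We know of no counterpart for distinct initial and maintenance margins.

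Our change of variables is due to Azéma and Yor (1979). It was applied to the drawdown constraint of Grossman and Zhou (1993) by Cvitanić and Karatzas (1995), and developed by Carraro, El Karoui, and Obłój (2012), Cherny and Obłój (2013), and Kardaras, Obłój, and Platen (2017). In that literature a past peak *tightens* the constraint, the transformation removes the constraint, and the long-run effect is a shift in risk aversion. Guasoni and Obłój (2016) find a similar shift for high-water-mark fees. Here a past peak *relaxes* the constraint, and the transformation does not remove the path dependence. It does, however, make the running maximum enter every constraint and the objective with the sign required for convexity. This gives exact results at a finite horizon.

Section 2 sets up the model, and Section 3 proves the convexity theorem. Section 4 treats optimal policies, and Section 5 shows that the threshold is sharp. Section 6 solves an example. Section 7 considers consumption and two-sided accounts, and Section 8 concludes. The longer proofs are in the Appendix.

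## 2. THE ECONOMIC SETTING

*Information Structure.* Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $\{\mathcal F_t\}$. Processes are progressively measurable unless stated otherwise. Constraints on processes hold $dt\times P$-a.e., and square integrability of a process refers to $dt\times P$. The letter $C$ denotes a constant that may change from line to line.

*Securities Market.* An investor holds dollar amounts $\theta\in\mathbb R^n$ in $n$ stocks. Equity, normalized by $W(0)=1$, follows

$$dW=f(t,\theta,W)\,dt+\theta^\top\sigma\,dB,\qquad f(t,\theta,w)=\min_k\big[\theta^\top\mu_k(t)+r_k(t)w\big].\tag{1}$$

The minimum is over finitely many $k$. The processes $\sigma,\mu_k,r_k$ are bounded, and $r_k\ge0$. A *market* is a choice of $T$, $d$ and these coefficients. It need not be complete or Markovian. The drift used by Cuoco and Liu (2000), with a borrowing spread and lost interest on short sales, has the form (1). A market is *linear* if $f=\theta^\top\mu$. We then write $dR=\mu\,dt+\sigma\,dB$ for the vector of returns.

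*Trading Strategies and Margin Rules.* Let $H(t)=\max_{s\le t}W(s)$. A *margin rule* consists of a closed convex cone $\Theta\subset\mathbb R^n$ and finitely many pairs $(\ell_j,a_j)\in\mathbb R^n\times(-\infty,1]$. For $0\le w\le h$, put

$$q_j(w,h)=a_jw+(1-a_j)h,\qquad \mathcal K(w,h)=\{\theta\in\Theta:\ \ell_j^\top\theta\le q_j(w,h)\text{ for all }j\}.\tag{2}$$

Note that $q_j(w,h)\ge w$. The constraints with $a_j=1$ are *maintenance constraints*. We assume throughout that they bound leverage.

ASSUMPTION 1. *There is a constant $L$ such that $|\theta|\le L\max_{j:\,a_j=1}\ell_j^\top\theta$ for all $\theta\in\Theta$.*

A strategy $\theta$ and its wealth process $W$ are *admissible* if $W>0$ and $\theta\in\mathcal K(W,H)$.

Let $K=\mathcal K(1,1)$, the compact set of portfolio weights open to a new account. The *index* $a^*$ of the rule is the largest $a\le1$ such that

$$\mathcal K(w,h)\subset\big(aw+(1-a)h\big)K\qquad\text{for all }0<w\le h.\tag{3}$$

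It exists because (3) is a closed condition on $a$ and holds for $a=\min_ja_j$. By (3), replacing each $a_j$ with $\max(a_j,a^*)$ leaves the rule unchanged. We therefore assume that $a_j\ge a^*$ for all $j$. The Cuoco–Liu rule with positive margins has $a^*=1$.

*Regulation T.* Let $\lambda$ and $m$ be the initial and maintenance margins, with $0<m<\lambda<1$. Suppose that all balances, including the SMA, accrue at one interest rate. After discounting, the market is linear. The initial requirement is $\lambda\|\theta\|$, where $\|\theta\|=\sum_i|\theta_i|$. The SMA is kept as follows.

- A trade that changes the initial requirement changes the SMA by the opposite amount.
- The SMA is raised whenever it would otherwise be below the excess equity $W-\lambda\|\theta\|$. Price changes have no other effect on it.
- The SMA must stay nonnegative.

Let $Q$ be the SMA plus the initial requirement. Trades leave $Q$ unchanged, so

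$$Q(t)=1+\lambda\int_0^t\sum_i|\theta_i|\,dR_i+A(t),\tag{4}$$

where $A$ is the smallest nondecreasing process with $A(0)=0$ for which $Q\ge W$. The two margin tests are

$$\lambda\|\theta\|\le Q,\qquad m\|\theta\|\le W.\tag{5}$$

We take (4)–(5) as the definition of a *Regulation T account*. It ignores dividends and settlement delays. A cash withdrawal lowers $W$ and $Q$ by the same amount, but there are no withdrawals until Section 7.

PROPOSITION 1. *Let $a=\lambda$ for a long-only Regulation T account and $a=-\lambda$ for a short-only account. Then $Q=aW+(1-a)H$, and (5) is a margin rule that satisfies Assumption 1 and has index $a$.*

*Proof.* In both cases $\lambda\sum_i|\theta_i|\,dR_i=a\,dW$. Hence $Q-W=A-(1-a)(W-1)$, and the smallest choice of $A$ is $(1-a)(H-1)$. This gives the formula for $Q$. Assumption 1 holds with $L=1/m$. Since $m<\lambda$, we have $K=\{\theta\in\Theta:\lambda\|\theta\|\le1\}$, and the first test in (5) can bind whenever $w/h$ is close to one. So (3) holds for $a$ and for no larger number. □

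We also apply these two rules in nonlinear markets. Doing so treats interest as part of trading profit and loss.

## 3. HIDDEN CONVEXITY OF THE BUDGET SET

Let $\varphi_a(w)=(w^a-1)/a$, with $\varphi_0=\log$. Fix $a\le a^*$ and change coordinates from $(W,H)$ to

$$X=\varphi_a(H)+H^{a-1}(W-H),\qquad Z=\varphi_a(H).\tag{6}$$

Because $H$ increases only when $W=H$, we have $dX=H^{a-1}dW$, and $Z$ is the running maximum of $X$. These are the Azéma–Yor identities. The rescaled state is affine in $(X,Z)$:

$$V:=H^{a-1}W=1+X-(1-a)Z,\qquad G:=H^a=1+aZ.\tag{7}$$

The map (6) is a bijection from $\{0<w\le h\}$ onto the convex set

$$\mathcal D=\{(x,z):\ x\le z,\ \ 1+x-(1-a)z>0\}.$$

Define $\Psi$ on $\mathcal D$ by $\Psi(x,z)=\varphi_a(w)$.

LEMMA 1. *The function $\Psi$ is concave, and*

$$\Psi_x=(w/h)^{a-1},\qquad\Psi_z=-(1-a)(1-w/h)\,\Psi_x\le0.\tag{8}$$

*Proof.* We have $\varphi_a(w)=\varphi_a(h)+h^a\varphi_a(w/h)$, so $\Psi=z+G\varphi_a(V/G)$. The last term is the perspective of a concave function, and $(V,G)$ is affine in $(x,z)$. Differentiation gives (8). □

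We now use the coefficients of $X$ as controls. Let $\mathbb L$ be the cone of square-integrable processes $u=(\vartheta,y)$ with values in $\Theta\times\mathbb R$. For $u\in\mathbb L$, put

$$X^u(t)=\int_0^ty\,ds+\int_0^t\vartheta^\top\sigma\,dB,\qquad Z^u(t)=\max_{s\le t}X^u(s),$$

and define $V^u,G^u$ by the affine formulas in (7). Choose $L_1$ so that $|f(t,\theta,w)|\le(L_1-1)w$ whenever $|\theta|\le Lw$. Let $\mathcal U$ be the set of $u\in\mathbb L$ such that, for all $j$ and $k$,

$$\ell_j^\top\vartheta\le1+a_jX^u-(a_j-a)Z^u,\qquad-L_1V^u\le y\le\vartheta^\top\mu_k+r_kV^u.\tag{9}$$

The first bound equals $q_j(V^u,G^u)$. The inequalities for $y$ allow wealth to be discarded at a bounded rate. Part (iv) of the next lemma shows that this freedom is of no benefit.

LEMMA 2.

(i) *For $u\in\mathcal U$, the pair $(X^u,Z^u)$ stays in $\mathcal D$, and so defines a process $W^u$ through (6). All moments of $\sup_tW^u$ and $\sup_t1/W^u$ are bounded uniformly over $\mathcal U$.*

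(ii) *The set $\mathcal U$ is convex, closed and bounded in $L^2$.*

(iii) *If $(\theta,W)$ is admissible, then $u=H^{a-1}(\theta,f(t,\theta,W))$ belongs to $\mathcal U$, and $W^u=W$.*

(iv) *For each $u=(\vartheta,y)\in\mathcal U$ there is an admissible $W\ge W^u$ whose strategy vanishes wherever $\vartheta$ does.*

*Proof.* Given in the Appendix. □

THEOREM 1. *Let $a\le a^*$. Let $W^1,\dots,W^N$ be admissible, and let $s_i\ge0$ sum to one. Then there is an admissible $W$ such that*

$$\varphi_a(W(t))\ge\sum_is_i\,\varphi_a(W^i(t))\qquad\text{for all }t\in[0,T].$$

*Proof.* Let $u^i\in\mathcal U$ correspond to $W^i$, and put $u=\sum s_iu^i\in\mathcal U$. Then $X^u=\sum s_iX^i$ and $X^u\le Z^u\le\sum s_iZ^i$. By Lemma 1,

$$\Psi(X^u,Z^u)\ge\Psi\Big(\sum s_iX^i,\sum s_iZ^i\Big)\ge\sum s_i\Psi(X^i,Z^i).$$

Now apply Lemma 2(iv). □

For a long account with a 50 percent initial margin, Theorem 1 says that the *square roots* of the affordable nonnegative claims form a convex set. This holds whatever the maintenance margin.

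## 4. OPTIMAL INVESTMENT POLICIES

In this section $a=a^*$. The investor maximizes $\mathrm E[U(W(T))]$ over admissible strategies.

ASSUMPTION 2. *The function $U$ is continuously differentiable on $(0,\infty)$, and $w^{1-a^*}U'(w)$ is positive and nonincreasing. For some $q>0$, the function $w^qU'(w)$ is bounded on $(0,1]$.*

The first condition says that $U\circ\varphi_a^{-1}$ is increasing and concave. For smooth $U$, it says that relative risk aversion is at least $1-a^*$. Define $F$ on $\mathcal D$ by $F(x,z)=U(w)$. By Lemma 1, $F$ is concave, with

$$F_x=U'(w)h^{1-a},\qquad F_z=-(1-a)(1-w/h)F_x\le0.\tag{10}$$

THEOREM 2. *Under Assumption 2, an optimal strategy exists. If $w^{1-a^*}U'(w)$ is strictly decreasing, the optimal terminal wealth is unique.*

*Proof.* As in the proof of Theorem 1, the map $u\mapsto\mathrm E[U(W^u(T))]$ is concave on $\mathcal U$. It is also norm continuous: convergence of $u$ implies convergence of $W^u(T)$ in probability, and Lemma 2(i) gives uniform integrability. It is therefore weakly upper semicontinuous, and attains its maximum on the weakly compact set $\mathcal U$. Parts (iii) and (iv) of Lemma 2 turn a maximizer into an optimal strategy. Uniqueness follows from Theorem 1 and the strict concavity of $U\circ\varphi_a^{-1}$. □

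With a single margin, optimal wealth is supported by one state-price density. Here we need a price $Y$ for $X$ and a charge $\Gamma$ on its running maximum.

A *price system* is a pair of nonnegative right-continuous processes $(Y,\Gamma)$ such that

$$dY=-\Big(\bar rY+\sum_ja_j\alpha_j\Big)dt+d\kappa+\zeta^\top dB,\tag{11}$$

$$d\Gamma=-\Big((1-a)\bar rY+\sum_j(a_j-a)\alpha_j\Big)dt+d\kappa+\tilde\zeta^\top dB,\tag{12}$$

$$\theta^\top\Big(Y\bar\mu+\sigma\zeta-\sum_j\alpha_j\ell_j\Big)\le0\qquad\text{for all }\theta\in\Theta.\tag{13}$$

The coefficients are part of the system. The processes $\alpha_j\ge0$, $\zeta$ and $\tilde\zeta$ are square integrable. The process $(\bar\mu,\bar r)$ takes values in the convex hull of the $(\mu_k,r_k)$. The process $\kappa$ is nondecreasing and right-continuous, with $\kappa(0)=0$ and $\mathrm E[\kappa(T)^2]<\infty$. This definition does not involve preferences.

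LEMMA 3. *For every price system and every admissible strategy,*

$$M=YX-\Gamma Z-\int_0^\cdot\Big(\bar rY+\sum_j\alpha_j\Big)ds$$

*is a supermartingale with $M(0)=0$.*

*Proof.* Let $(\vartheta,y)$ be as in Lemma 2(iii). Integration by parts shows that the finite-variation part of $dM$ is

$$\begin{aligned}&\Big[Y(y-\vartheta^\top\bar\mu-\bar rV)+\vartheta^\top\Big(Y\bar\mu+\sigma\zeta-\sum_j\alpha_j\ell_j\Big)-\sum_j\alpha_j\big(q_j(V,G)-\ell_j^\top\vartheta\big)\Big]dt\\&\qquad-(Z-X)\,d\kappa-\Gamma\,dZ.\end{aligned}\tag{14}$$

Each term is nonpositive. The suprema of $|X|,Z,Y,\Gamma$ are square integrable, so the stochastic integrals are martingales by the Burkholder–Davis–Gundy (BDG) inequality. □

Let $\tilde U(y,g)=\sup_{(x,z)\in\mathcal D}[F(x,z)-yx+gz]$. Note that $\tilde U\ge U(1)$.

THEOREM 3. *Under Assumption 2, an admissible strategy is optimal if and only if there is a price system for which $M$ is a martingale and*

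$$Y(T)=U'(W(T))\,H(T)^{1-a},\qquad\Gamma(T)=(1-a)\Big(1-\frac{W(T)}{H(T)}\Big)Y(T).\tag{15}$$

*Moreover,*

$$\max_\theta\mathrm E[U(W(T))]=\min\mathrm E\Big[\tilde U(Y(T),\Gamma(T))+\int_0^T\Big(\bar rY+\sum_j\alpha_j\Big)dt\Big],\tag{16}$$

*where the minimum is over price systems and is attained.*

*Proof.* Given in the Appendix. □

REMARK 1. The martingale condition means that every term in (14) vanishes. Thus $\alpha_j>0$ only when constraint $j$ binds, $\kappa$ increases only at peaks of equity, and $\Gamma\,dH=0$.

When $a^*<1$, the term $\kappa$ has a real role. If it vanished, $\Gamma$ would be a nonnegative supermartingale, absorbed at zero. Condition (15) would then force $W(T)=H(T)$ whenever $H(T)>1$.

When $a^*=1$, equations (12) and (15) give $\Gamma=\kappa=0$. A single shadow price remains, as in Cuoco and Liu (2000).

COROLLARY 1. *Under Assumption 2, an admissible $\hat W$ is optimal if and only if*

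$$\mathrm E\Big[U'(\hat W(T))\,\hat W(T)\,\varphi_{a^*}\big(W(T)/\hat W(T)\big)\Big]\le0\qquad\text{for all admissible }W.$$

*Proof.* The integrand equals $U'(\hat W)\hat W^{1-a}[\varphi_a(W)-\varphi_a(\hat W)]$, evaluated at $T$. By concavity of $U\circ\varphi_a^{-1}$, it is at least $U(W)-U(\hat W)$, which proves sufficiency. If $\hat W$ is optimal, take the price system of Theorem 3. By Lemma 1, the integrand is at most $Y(X-\hat X)-\Gamma(Z-\hat Z)$, which has nonpositive expectation by Lemma 3. □

In a long Regulation T account, the log-optimal wealth is therefore characterized by $\mathrm E[(W(T)/\hat W(T))^\lambda]\le1$ for all admissible $W$. This is the usual numéraire inequality, with the initial margin as exponent.

## 5. SHARPNESS OF THE THRESHOLD

Say that a market *opens with a fair game* if, for some $t_0\in(0,T)$, we have $f=0$ on $[0,t_0]$ and the later coefficients depend only on the increments of $B$ after $t_0$. The investor *gambles* if the supremum of expected utility strictly exceeds the supremum over strategies that vanish on $[0,t_0]$. Trading before $t_0$ earns no premium and hedges nothing.

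THEOREM 4. *Fix a margin rule with index $a^*$, and let $p\le1$. The following are equivalent.*

(a) *$p\le a^*$.*

(b) *In every market, the set of random variables dominated by $\varphi_p(W(T))$ for some admissible $W$ is convex.*

(c) *An investor with utility $\varphi_p$ does not gamble in any market that opens with a fair game.*

*If $p>a^*$, then (b) and (c) each fail in a complete linear market with deterministic, piecewise constant coefficients.*

*Proof.* Given in the Appendix. □

The threshold has a simple heuristic explanation. An account that enters a rally with a small relative drawdown $D$ has more credit than a new account with the same equity. In a strong rally, that credit is worth a fraction of about $(1-a^*)D^2/2$ of equity. For a continuous martingale, the mean squared drawdown equals the variance. A small fair gamble of variance $v$ thus creates credit worth $(1-a^*)v/2$, at the cost of a risk premium $(1-p)v/2$.

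COROLLARY 2. *Consider a long-only or short-only Regulation T account, so that $a^*=\lambda$ or $a^*=-\lambda$, and a CRRA investor with risk aversion $\gamma>0$.*

(i) *If $\gamma>1-a^*$, every market has exactly one optimal terminal wealth.*

(ii) *If $\gamma<1-a^*$ and $n\ge2$, some complete linear market with deterministic coefficients has either no optimal terminal wealth or more than one.*

*Proof.* Given in the Appendix. □

## 6. AN EXPLICIT SOLUTION

The joint effect of the two margins can be computed for a long-run logarithmic investor. Consider a long-only Regulation T account on $[0,\infty)$, with one stock and constant $\mu,\sigma>0$. Put

$$g(\pi)=\pi\mu-\tfrac12\pi^2\sigma^2,\qquad\pi_0=\min(\mu/\sigma^2,\,1/m).$$

If $\pi_0\le1/\lambda$, the constant weight $\pi_0$ is admissible and optimal. The remaining case is as follows.

PROPOSITION 2. *If $\pi_0>1/\lambda$, the maximum $g^*$ of $\limsup_{T\to\infty}T^{-1}\mathrm E[\log W(T)]$ is given by*

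$$\frac1{\lambda g^*}=\frac1{g(1)}+\Big(\frac{\pi_0}{g(\pi_0)}-\frac1{g(1)}\Big)\Big(\frac{(1-\lambda)\pi_0}{\pi_0-1}\Big)^{2g(1)/\sigma^2}.\tag{17}$$

*It is attained by $\theta=\min\{\pi_0W,\ W+(1/\lambda-1)H\}$.*

*Proof.* Given in the Appendix. □

For $\mu=0.06$, $\sigma=0.15$, $\lambda=0.5$ and $m=0.25$, the excess growth rate is $g^*=7.88$ percent. A single margin of 50 percent gives 7.50 percent, and a single margin of 25 percent gives 8.00 percent. In this example, imposing the initial margin at all times overstates its cost about fourfold.

## 7. EXTENSIONS AND THEIR LIMITS

The treatment of consumption depends on how withdrawals affect the peak. Suppose first that a withdrawal reduces equity and peak in the same proportion. By homogeneity, the investor then owns a declining number of units of an account without withdrawals. The feasible consumption rates are

$$c=kW,\qquad W\text{ admissible},\quad k\ge0,\quad\int_0^Tk\,dt\le1,\tag{18}$$

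where $k$ is the rate at which units are redeemed.

THEOREM 5. *Let $a^*\ge0$, and let $\delta$ be a positive continuous function on $[0,T]$. Let $U$ be continuously differentiable on $(0,\infty)$, with $cU'(c)$ positive and nonincreasing, and set $U(0)=-\infty$. Then $\mathrm E\int_0^T\delta(t)U(c(t))\,dt$ attains its maximum over the plans (18). The optimal plan is unique if $a^*>0$ or if $cU'(c)$ is strictly decreasing.*

*Proof.* Given in the Appendix. □

Regulation T itself debits withdrawals dollar for dollar. It also lets long and short positions share one SMA, in which case Proposition 1 does not apply. Either feature destroys the threshold.

THEOREM 6. *Let $0<m<\lambda<1$ and $p<1$. In each of the following cases, the holder of a Regulation T account gambles in some complete linear market on $[0,2]$ that has deterministic coefficients and opens with a fair game on $[0,1]$.*

(a) *The account is long-only, with one stock. The investor chooses a withdrawal $c$ at date 1 and maximizes $\mathrm E[\varphi_p(c)+\delta\varphi_p(W(2))]$, for a suitable constant $\delta>0$.*

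(b) *There are two stocks, and long and short positions are both allowed. There are no withdrawals, and the investor maximizes $\mathrm E[\varphi_p(W(2))]$.*

*Proof.* Given in the Appendix. □

## 8. CONCLUDING REMARKS

For the margin rules studied here, one number governs the terminal wealth problem. With relative risk aversion at least $1-a^*$, the problem is concave in suitable coordinates, and existence, duality and a martingale characterization hold under Assumption 2. Below that level, the credit created by past peaks can outweigh risk aversion.

We have not settled whether optimal policies always exist below the threshold, or in the two settings of Theorem 6. Theorems 4 and 6 indicate that those questions need methods other than convexity.

## APPENDIX

We first define a way of scaling back an inadmissible position. For $\theta\in\Theta$ and $0\le w\le h$, let $\rho(\theta;w,h)=s\theta$, where $s$ is the largest number in $[0,1]$ with $s\theta\in\mathcal K(w,h)$.

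For $\theta\ne0$, let $J(\theta)=\{j:\ell_j^\top\theta\ge|\theta|/L\}$. This set contains a maintenance constraint, which forces $|s\theta|\le Lw$. The constraints outside $J(\theta)$ then hold automatically, because $q_j\ge w$. Hence

$$|\rho(\theta;w,h)|=\min\Big\{|\theta|,\ \min_{j\in J(\theta)}\frac{|\theta|}{\ell_j^\top\theta}\,q_j(w,h)\Big\}.$$

The ratios in this formula are at most $L$. So $\rho$ is Lipschitz in $(w,h)$, uniformly in $\theta$, and

$$|\rho(\theta;w,h)|\le Lw,\qquad|\theta-\rho(\theta;w,h)|\le L\max_j\big(\ell_j^\top\theta-q_j(w,h)\big)^+.\tag{19}$$

**Proof of Lemma 2.** (i) Before the first zero $\tau$ of $V^u$, the pair $(X^u,Z^u)$ lies in $\mathcal D$. Put $H=\varphi_a^{-1}(Z^u)$ and $W=H+H^{1-a}(X^u-Z^u)$. Since $H$ increases only when $X^u=Z^u$, we have $dW=H^{1-a}dX^u$, and $H$ is the running maximum of $W$.

Put $\theta=H^{1-a}\vartheta$. Multiplying (9) by $H^{1-a}$ shows that $\theta\in\mathcal K(W,H)$ and that the drift of $W$ lies in $[-L_1W,f(t,\theta,W)]$. The coefficients of $\log W$ are therefore bounded by a constant independent of $u$. If $\tau\le T$, then $W$ and $H$ have positive finite limits at $\tau$, and so does $V^u=H^{a-1}W$. This is a contradiction, so $V^u$ never vanishes. The moment bounds follow from the bounds on the coefficients of $\log W$. Note that this argument uses (9) only before $\tau$.

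(ii) The map $u\mapsto X^u$ is linear, and $u\mapsto Z^u$ is pointwise convex. Since $a\le a_j\le1$ and $r_k\ge0$, each constraint in (9) is convex. Both maps are Lipschitz for the norm $(\mathrm E\sup_t|\cdot|^2)^{1/2}$, so $\mathcal U$ is closed. It is bounded because $|u|\le CV^u\le CW^u$.

(iii) This follows from (6), (7) and the homogeneity of $f$ and $q_j$. Square integrability holds because $|u|\le CW$ and leverage is bounded.

(iv) With $(\theta,W,H)$ as in (i), solve

$$dW'=f(t,\theta',W')\,dt+\theta'^\top\sigma\,dB,\qquad\theta'=\rho(\theta;(W')^+,H'),\qquad W'(0)=1,$$

where $H'$ is the running maximum of $W'$. The coefficients are Lipschitz in the path and have linear growth, so there is a unique solution. By (19), $W'$ is a stochastic exponential with bounded coefficients. It is thus positive and admissible.

Let $\Delta=(W-W')^+$, and let $\bar\Delta$ be its running maximum. Then $H-H'\le\bar\Delta$. On $\{W>W'\}$, (19) and $1-a_j\ge0$ give

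$$|\theta-\theta'|\le L\max_j\big(q_j(W,H)-q_j(W',H')\big)^+\le C\bar\Delta.$$

On the same set, the drift of $W-W'$ is at most $f(t,\theta,W)-f(t,\theta',W')\le C\bar\Delta$. Itô's formula yields

$$\Delta(t)^2\le C\int_0^t\bar\Delta^2ds+2\int_0^t\Delta\,(\theta-\theta')^\top\sigma\,dB.$$

The BDG and Young inequalities give $\mathrm E[\bar\Delta(t)^2]\le C\int_0^t\mathrm E[\bar\Delta(s)^2]\,ds$. By Gronwall's lemma, $\Delta=0$. □

**Proof of Theorem 3.** For any admissible strategy and any price system, we have $U(W)\le\tilde U(Y,\Gamma)+YX-\Gamma Z$ at time $T$. By Lemma 3, expected utility is at most the dual objective in (16). Under (15), the pointwise inequality is an equality, by (10) and the concavity of $F$. If $M$ is also a martingale, the two objectives coincide. This proves sufficiency. In view of Theorem 2, (16) will follow once necessity is proved.

Let $\hat u\in\mathcal U$ correspond to an optimal strategy. Let $\hat Y$ and $\hat\Gamma$ be the random variables prescribed by (15). They are nonnegative and have all moments. Define the concave functional

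$$\Pi(u)=\mathrm E[\hat YX^u(T)-\hat\Gamma Z^u(T)],\qquad u\in\mathbb L.$$

*Step 1: $\hat u$ maximizes $\Pi$ on $\mathcal U$.* By Lemma 2(iv), $\hat u$ maximizes $\mathrm E[F(X^u(T),Z^u(T))]$ on $\mathcal U$. Take $u\in\mathcal U$ and $s\in(0,1]$, and compare $\hat u$ with $(1-s)\hat u+su$. Since $F_z\le0$, we obtain at time $T$

$$\mathrm E\,F\big((1-s)(\hat X,\hat Z)+s(X^u,Z^u)\big)\le\mathrm E\,F(\hat X,\hat Z).$$

The difference quotients in $s$ increase as $s\downarrow0$. Monotone convergence and (10) give $\Pi(u)\le\Pi(\hat u)$.

*Step 2: an exact penalty.* Write the constraints (9) as $e(u)\le0$, where $e(u)$ is a vector of square-integrable processes, each convex in $u$. We claim that

$$\Pi(u)\le\Pi(\hat u)+C_0\|e(u)^+\|_{L^2}\qquad\text{for all }u\in\mathbb L,\tag{20}$$

for some constant $C_0$. Fix $u=(\vartheta,y)$. For real $v\le g$, define $S_t(v,g)=(\vartheta',y')$ by

$$\vartheta'=\rho(\vartheta(t);v^+,g^+),\qquad y'=\max\big\{-L_1v^+,\ \min[y(t),f(t,\vartheta',v^+)]\big\}.$$

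This map is Lipschitz, with a constant independent of $u$, and $|S_t(v,g)|\le Cv^+$. Hence the path-dependent equation $u'=S(V^{u'},G^{u'})$ has a solution in $\mathbb L$. It satisfies (9) until $V^{u'}$ vanishes, which never happens, by the proof of Lemma 2(i). Thus $u'\in\mathcal U$.

Next, $|u-S(V^u,G^u)|\le C|e(u)^+|$. Where $V^u\ge0$, this follows from (19) and the Lipschitz property of $f$. Where $V^u<0$, we have $S=0$, and Assumption 1 gives $|\vartheta|/L+|V^u|\le|e(u)^+|$. The constraints on $y$ then give $|y|\le C|e(u)^+|$. Consequently

$$|u-u'|(t)\le C|e(u)^+|(t)+C\sup_{s\le t}|X^u-X^{u'}|(s).$$

By BDG and Gronwall's lemma, $\mathrm E\sup_t|X^u-X^{u'}|^2\le C\|e(u)^+\|_{L^2}^2$. Since $\Pi(u')\le\Pi(\hat u)$, (20) follows.

*Step 3: multipliers.* In $L^2\times\mathbb R$, consider the sets

$$\{(b,s):\ e(u)\le b\text{ and }s\le\Pi(u)-\Pi(\hat u)\text{ for some }u\in\mathbb L\},\qquad\{(b,s):\ s>C_0\|b\|_{L^2}\}.$$

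They are convex, and disjoint by (20). The second is open and projects onto all of $L^2$, and the origin lies in the closure of both. Separation gives $\eta\in L^2$ with $s\le\langle\eta,b\rangle$ on the first set. That set is stable under increasing $b$, so $\eta\ge0$. Therefore

$$\Pi(u)-\langle\eta,e(u)\rangle\le\Pi(\hat u)\quad\text{on }\mathbb L,\qquad\langle\eta,e(\hat u)\rangle=0.\tag{21}$$

The constraint $y\ge-L_1V$ is slack at $\hat u$, so its multiplier is zero. Call the other multipliers $\alpha_j$ and $\beta_k$, and put

$$b_0=\sum\alpha_j+\sum\beta_kr_k,\qquad b_1=\sum a_j\alpha_j+\sum\beta_kr_k,\qquad b_2=b_1-ab_0\ge0.$$

The Lagrangian in (21) equals $\mathrm E\int_0^Tb_0\,dt+I(u)-\Lambda(u)$, where

$$I(u)=\mathrm E\Big[\hat YX^u(T)+\int_0^T\Big(b_1X^u+\vartheta^\top\big(\textstyle\sum\beta_k\mu_k-\sum\alpha_j\ell_j\big)-y\sum\beta_k\Big)dt\Big],$$

$$\Lambda(u)=\mathrm E\Big[\hat\Gamma Z^u(T)+\int_0^Tb_2Z^u\,dt\Big].$$

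The functional $I-\Lambda$ is positively homogeneous and attains its maximum over the cone $\mathbb L$ at $\hat u$. That maximum must be zero. Hence

$$I\le\Lambda\ \text{ on }\mathbb L,\qquad\Pi(\hat u)=\mathrm E\int_0^Tb_0\,dt.\tag{22}$$

*Step 4: linearizing the running maximum.* Put $D(t)=\hat\Gamma+\int_t^Tb_2\,ds$. Let $\mathcal M$ be the set of nonnegative random measures $\chi$ on $(0,T]$ such that $\chi((t,T])\le D(t)$ for all $t$. Neither $D$ nor $\chi$ need be adapted. For $\chi\in\mathcal M$,

$$\int X^ud\chi\le\int Z^ud\chi=\int_0^T\chi((t,T])\,dZ^u(t)\le\hat\Gamma Z^u(T)+\int_0^Tb_2Z^u\,dt.$$

Equality is attained as follows. Start from the measure $b_2\,dt$ plus an atom $\hat\Gamma$ at $T$. Move the mass at each time $t$ to the last time $s\le t$ with $X^u(s)=Z^u(s)$, and discard any mass at zero. Thus

$$\Lambda(u)=\max_{\chi\in\mathcal M}\mathrm E\int X^ud\chi.$$

Identify $\chi$ with its tail function in $L^2([0,T]\times\Omega)$. Then $\mathcal M$ is convex, bounded and closed, hence weakly compact. If $X$ is a piecewise linear interpolation of $X^u$ on a deterministic grid, then

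$$\mathrm E\int Xd\chi=\mathrm E\int_0^T\dot X(t)\,\chi((t,T])\,dt$$

is weakly continuous in $\chi$. As the grid is refined, these functionals converge to $\mathrm E\int X^ud\chi$ uniformly on $\mathcal M$, because total masses are bounded by the square-integrable variable $D(0)$.

So $I(u)-\mathrm E\int X^ud\chi$ is affine and continuous in each variable, on a product of convex sets one of which is compact. By the minimax theorem of Sion (1958), the supremum over $u$ and the minimum over $\chi$ can be interchanged. With (22), this gives a single $\chi\in\mathcal M$ such that

$$I(u)\le\mathrm E\int X^ud\chi\qquad\text{for all }u\in\mathbb L.\tag{23}$$

*Step 5: the price system.* Let $\kappa$ be the dual predictable projection of $t\mapsto\chi((0,t])$. Then $\kappa(T)$ is square integrable, $\mathrm E\int X^ud\kappa=\mathrm E\int X^ud\chi$, and $\mathrm E[\kappa(T)-\kappa(t)\mid\mathcal F_t]=\mathrm E[\chi((t,T])\mid\mathcal F_t]$. Define

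$$Y(t)=\mathrm E\Big[\hat Y+\int_t^Tb_1ds-\kappa(T)+\kappa(t)\,\Big|\,\mathcal F_t\Big],\qquad\Gamma(t)=\mathrm E\big[D(t)-\kappa(T)+\kappa(t)\,\big|\,\mathcal F_t\big].$$

Then (15) holds and $\Gamma\ge0$. Martingale representation gives square-integrable $\zeta,\tilde\zeta$ with

$$dY=-b_1dt+d\kappa+\zeta^\top dB,\qquad d\Gamma=-b_2dt+d\kappa+\tilde\zeta^\top dB.$$

Integrating $YX^u$ by parts turns (23) into

$$\mathrm E\int_0^T\Big[\big(Y-\textstyle\sum\beta_k\big)y+\vartheta^\top\big(\sigma\zeta+\sum\beta_k\mu_k-\sum\alpha_j\ell_j\big)\Big]dt\le0\qquad\text{for all }(\vartheta,y)\in\mathbb L.$$

Since $y$ is unrestricted, $Y=\sum\beta_k$ a.e. By right continuity and $\hat Y>0$, we get $Y\ge0$. Set $(\bar\mu,\bar r)=\sum\beta_k(\mu_k,r_k)/\sum\beta_k$, using $(\mu_1,r_1)$ where the denominator vanishes. Then (11) and (12) hold, and varying $\vartheta$ gives (13).

Finally, (22) says that $\mathrm E[M(T)]=0$ for the optimal strategy. The supermartingale $M$ is therefore a martingale. □

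**Proof of Theorem 4.** Theorem 1 shows that (a) implies (b). In the rest of the proof, $X$ and $Z$ are defined with $a=a^*$.

*Step 1: (a) implies (c).* The utility $\varphi_p$ satisfies Assumption 2. Let $u\in\mathcal U$ come from an admissible strategy, and let $\mathcal G$ be generated by the increments of $B$ after $t_0$. Put $\bar u=0$ on $[0,t_0]$, and afterwards let $\bar u(t)$ be a progressively measurable version of $\mathrm E[u(t)\mid\mathcal G]$.

On $[0,t_0]$, the process $X^u$ is a martingale independent of $\mathcal G$. The later coefficients are $\mathcal G$-measurable. Hence

$$X^{\bar u}(t)=\mathrm E[X^u(t)\mid\mathcal G],\qquad Z^{\bar u}(t)\le\mathrm E[Z^u(t)\mid\mathcal G].$$

The constraints (9) hold for $\bar u$ trivially before $t_0$, and by conditioning after $t_0$. So $\bar u\in\mathcal U$. By Jensen's inequality and $F_z\le0$, its expected utility is at least that of $u$. Lemma 2(iv) gives an admissible strategy that does at least as well and vanishes on $[0,t_0]$.

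*Step 2: a test market.* Now let $p>a^*$. Since (3) fails for $p$, there are $j$, $v_0\in(0,1)$ and $\theta^0\in\mathcal K(v_0,1)$ with

$$\ell_j^\top\theta^0>pv_0+1-p>0.$$

By (3) for $a^*$, the number $s_0=\max_{\theta\in K}\ell_j^\top\theta$ lies in $(0,1]$. Put $\nu=\ell_j/s_0$, and choose $\theta^1\in K$ with $\nu^\top\theta^1=1$. Define $b$ by $\nu^\top\theta^0=bv_0+1-b$. Then $b<p$.

For an integer $N\ge1$ and $\varepsilon\in(0,1]$, let $T=N+1$ and

$$dR=dB\ \text{ on }[0,N],\qquad dR=\nu\,dt+\varepsilon\,dB\ \text{ on }(N,T].\tag{24}$$

For $c\le1$, put

$$\Phi_c(w,h)=\varphi_c^{-1}\big(\varphi_c(h)+h^{c-1}(w-h)\big).$$

This function is positively homogeneous and lies in $[w,h]$. It exceeds $w$ if $c<1$ and $w<h$.

*Step 3: an upper bound.* For any admissible strategy, (3) gives $\nu^\top\vartheta\le1+aX$. Also $|\vartheta|\le LV\le L(1+aX)$. The process $\Phi=\Phi_a(W,H)=\varphi_a^{-1}(X)$ satisfies

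$$\frac{d\Phi}\Phi=\frac{dX}{1+aX}+\frac{1-a}2\,\frac{d\langle X\rangle}{(1+aX)^2}.$$

Since $W\le\Phi$, it follows that

$$\mathrm E[W(T)\mid\mathcal F_N]\le e^{1+C\varepsilon^2}\,\Phi_a(W(N),H(N)),\tag{25}$$

where $C$ does not depend on $N$, $\varepsilon$ or the strategy.

*Step 4: a strategy for the last period.* Let $\psi$ be the piecewise affine function on $[0,1]$ with $\psi(0)=0$, $\psi(v_0)=\theta^0$ and $\psi(1)=\theta^1$. By convexity, $\psi(v)\in\mathcal K(v,1)$. The feedback $\theta=H\psi(W/H)$ is therefore admissible, and it is Lipschitz.

Use this feedback after time $N$, starting from a state $(w,h)$ with $w/h\ge v_1:=\max(v_0,1/2)$. If $\varepsilon=0$, then $W$ increases, with $dW=(bW+(1-b)H)\,dt$. By the Azéma–Yor identity with exponent $b$, the process $\Phi_b(W,H)$ grows at the exponential rate one. At time $T$ it equals $e\,\Phi_b(w,h)>h$. So $W$ has passed its old peak, and $W(T)=H(T)=e\,\Phi_b(w,h)$.

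By the stability of Lipschitz equations,

$$W(T)\to e\,\Phi_b(w,h)\quad\text{in probability as }\varepsilon\to0.\tag{26}$$

Leverage is bounded, so expected CRRA utilities converge as well.

*Step 5: (c) fails.* Choose $\delta_0>0$ with $(1-\delta_0)/(1+\delta_0)\ge v_1$. For $i\le N$, define $W^i$ as follows. During $[i-1,i]$, hold $\theta=W\theta^1$ until $|W-1|=\delta_0$. Hold no stock at other times before $N$, and use the feedback of Step 4 afterwards. This is admissible because $wK\subset\mathcal K(w,h)$.

The variables $\xi_i=\Phi_b(W^i(N),H^i(N))$ are independent and identically distributed, with values in $[1-\delta_0,1+\delta_0]$. The variable $\varphi_b(\xi_i)=\int_0^N(H^i)^{b-1}dW^i$ has mean zero and positive variance. Since $\varphi_p\circ\varphi_b^{-1}$ is strictly convex,

$$\mathrm E[\varphi_p(\xi_i)]=\varphi_p(1+3\delta_1)\qquad\text{for some }\delta_1>0.$$

Take $N=1$. By (26), the expected utility of $W^1$ tends to $\varphi_p(e(1+3\delta_1))$ as $\varepsilon\to0$. By (25) and Jensen's inequality, a strategy that vanishes on $[0,1]$ yields at most $\varphi_p(e^{1+C\varepsilon^2})$. So the investor gambles when $\varepsilon$ is small.

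*Step 6: (b) fails.* Suppose that (b) held in all the markets (24). Each would then contain an admissible $W$ with

$$\varphi_p(W(T))\ge\frac1N\sum_i\varphi_p(W^i(T)).$$

By the law of large numbers and (26), the probability of $\{W(T)<e(1+2\delta_1)\}$ could be made arbitrarily small by taking $N$ large and then $\varepsilon$ small.

However, $X(N)$ has mean zero, and $X(N)>-1$ by (7). Put $x_0=\varphi_a(1+\delta_1)>0$. Markov's inequality gives $P(X(N)\le x_0)\ge x_0/(1+x_0)$. On this event $\Phi_a(W(N),H(N))\le1+\delta_1$. By (25) and the conditional Markov inequality,

$$P\big(W(T)<e(1+2\delta_1)\big)\ge\frac{x_0}{1+x_0}\Big(1-e^{C\varepsilon^2}\frac{1+\delta_1}{1+2\delta_1}\Big).$$

For small $\varepsilon$, this is bounded away from zero uniformly in $N$, a contradiction. □

**Proof of Corollary 2.** Part (i) follows from Theorem 2. For (ii), use the market (24) with $N=1$ and with $\varepsilon$ so small that the investor gambles. Admissible wealth processes are martingales under the risk-neutral measure, and $\sigma$ is invertible. Terminal wealth therefore determines the strategy. Suppose that there is exactly one optimal strategy, and write it as a functional $\theta(t,B)$ of the Brownian path.

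Take $s\in[0,1)$ and an orthogonal matrix $O$. Define a Brownian motion $B'$ by $dB'=O\,dB$ on $(s,1]$ and $dB'=dB$ elsewhere. Let $\theta'=O^\top\theta(\cdot,B')$ on $(s,1]$ and $\theta'=\theta(\cdot,B')$ elsewhere. Its wealth process is $W(\cdot,B')$, which has the same law as $W$. Thus $\theta'=\theta$ whenever $\theta'$ is admissible.

This is the case when $O$ is a permutation matrix. Conditioning on $\mathcal F_s$ then shows that $\mathrm E[\theta(t)\mid\mathcal F_s]$ has equal coordinates for a.e. $t\in(s,1]$. Let $s\uparrow t$ along the rationals. The Brownian filtration is left continuous, so $\theta(t)$ has equal coordinates for a.e. $t\le1$.

Now take $s=0$ and $O^\top(1,\dots,1)^\top=(\sqrt n,0,\dots,0)^\top$. This rotation preserves the sign of such a position and divides $\|\theta\|$ by $\sqrt n$. So $\theta'$ is admissible, and $\theta'=\theta$. Comparing second coordinates gives $\theta=0$ on $[0,1]$. This contradicts the fact that the investor gambles. □

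**Proof of Proposition 2.** Define $g^*$ by (17). Put $k=1/\lambda-1$, $v=W/H$ and $v_0=k/(\pi_0-1)\in(0,1)$. Define $y(v)=1/(g(\pi_0)v)$ for $v\le v_0$, and $y(v)=z(v)/(v+k)$ for $v\ge v_0$, where

$$z(v)=\frac1{g(1)}+\Big(\frac{\pi_0}{g(\pi_0)}-\frac1{g(1)}\Big)\Big(\frac{v_0+k}{v+k}\Big)^{2g(1)/\sigma^2}.$$

The function $y$ is continuous and solves $\hat\vartheta\mu y+\frac12\hat\vartheta^2\sigma^2y'=1$, where $\hat\vartheta=\min(\pi_0v,v+k)$. It is therefore $C^1$. Also $y(1)=1/g^*$, and $0<\mu z\le2$ because $1<\pi_0\le\mu/\sigma^2$.

Let $J(v)=\int_1^vy(s)\,ds$, so that $|J(v)|\le C|\log v|$. Apply Itô's formula to

$$y(1)\log H(t)+J(v(t))-t.\tag{27}$$

The terms in $dH$ cancel, and the volatility is bounded. With $\vartheta=\theta/H$, the drift is $\vartheta\mu y+\frac12\vartheta^2\sigma^2y'-1$.

For $v\le v_0$, this drift equals $g(\vartheta/v)/g(\pi_0)-1\le0$. For $v>v_0$, write $\vartheta=s(v+k)$ with $s\in[0,1]$. The drift is then $(1-s)(s\mu z-1-s)\le0$. So (27) is a supermartingale, and it is a martingale under the proposed strategy.

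Under that strategy, the portfolio weight lies in $[1/\lambda,\pi_0]$. Hence $\log W$ has bounded volatility and drift at least $g(1/\lambda)>0$. For small $c>0$, the process $S=v^{-c}+c\log v$ has no $dH$ term, and its drift is at most $C-c'S$ for some $c'>0$. It follows that $\sup_t\mathrm E|\log v(t)|<\infty$. The martingale property of (27) now shows that this strategy has growth rate $g^*$.

In particular, $g^*\le g(\pi_0)$, and so $y(1)\log v\le J(v)+C$ on $(0,1]$. For every admissible strategy, (27) then gives $y(1)\,\mathrm E[\log W(T)]\le T+C$. □

**Proof of Theorem 5.** Use Section 3 with $a=0$. The function $U\circ\exp$ is concave and increasing. Hence

$$U(kW^u)=(U\circ\exp)\big(\log k+\Psi(X^u,Z^u)\big)$$

is concave in $(k,u)$. Since $U(c)\le U(1)+U'(1)\log c$, its positive part is at most $C(1+\sqrt k+W^u)$. These bounds are uniformly integrable. The choice $k=1/T$, $\theta=0$ has finite utility, so the optimal value is finite.

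Take a maximizing sequence $(k^i,u^i)$ with $u^i\in\mathcal U$. By weak compactness and Mazur's lemma, we may pass to convex combinations for which $u^i\to u\in\mathcal U$ in norm. Any sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge a.e. (Delbaen and Schachermayer 1994, Lemma A1.1). We may thus also assume that $k^i\to k$ and, along a subsequence, that $W^{u^i}\to W^u$ a.e. By concavity, the sequence is still maximizing. Fatou's lemma shows that $\int_0^Tk\,dt\le1$ and that $(k,u)$ attains the supremum. Lemma 2(iv) gives an optimal plan.

Let $c^i=k^iW^i$, $i=1,2$, be optimal. Both are positive a.e. Let $W$ be given by Theorem 1 with $a=a^*$ and equal weights. The plan $c=\frac12(k^1+k^2)W$ is feasible, and $c\ge\sqrt{c^1c^2}$. If $a^*>0$, this inequality is strict wherever $c^1\ne c^2$. If $cU'(c)$ is strictly decreasing, then $U\circ\exp$ is strictly concave. In either case, optimality forces $c^1=c^2$. □

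**Proof of Theorem 6.** On $(1,2]$, let $dR_i=\lambda\,dt+\varepsilon\,dB_i$ for each stock. Suppose that the account enters this period with equity $w$, and put $h=w+(Q(1)-w)/(1-\lambda)$. If it then holds only long positions, the proof of Proposition 1 gives $Q=\lambda W+(1-\lambda)H$, where the peak $H$ starts from $h$.

In Steps 2–4 of the proof of Theorem 4, we may use the first stock and take $\theta^1=1/\lambda$ and $\theta^0=(\lambda v_0+1-\lambda)/\lambda$, with $v_0$ close to one. Then $b=\lambda$. So (25) and (26) hold for long positions, with $\Phi_\lambda$.

(a) Let $dR=dB$ on $[0,1]$. Fix a small $s>0$, and put $\delta=e^{-p}(s/(1-s))^{1-p}$. Then $x=s$ maximizes $\varphi_p(1-x)+\delta\varphi_p(ex)$. By (25), the expected utility of an investor who does not trade before date 1 is at most

$$\varphi_p(1-s)+\delta\varphi_p(es)+o(1)\qquad\text{as }\varepsilon\to0.\tag{28}$$

Now hold $s$ dollars of stock until $\tau=\min\{1,\inf\{t:|B(t)|=\delta_0\}\}$, where $\delta_0>0$ satisfies $1/(1+2\delta_0)\ge v_1$. This is admissible for small $s$. Put $D=\max_{t\le\tau}B(t)-B(\tau)$. Its law does not depend on $s$, and $P(D>0)>0$.

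At date 1, withdraw $c=1-s+sB(\tau)$. This leaves $(w,h)=(s,s(1+D))$. Continue with the feedback used in (26). As $\varepsilon\to0$, expected utility exceeds the limit in (28) by

$$\mathrm E[\varphi_p(1-s+sB(\tau))]-\varphi_p(1-s)+s(1-s)^{p-1}\,\mathrm E\big[\varphi_p(\Phi_\lambda(1,1+D))\big].$$

The first difference is $O(s^2)$, because $B(\tau)$ is bounded and has mean zero. The last expectation is a positive constant. So the investor gambles when $s$, and then $\varepsilon$, is small enough.

(b) On $[0,1]$, let $dR_1=dB_1+\varepsilon\,dB_2$ and $dR_2=dB_1-\varepsilon\,dB_2$. Consider first any strategy, long or short, that vanishes on $[0,1]$. For $t\ge1$, the minimality of $A$ in (4) gives

$$Q(t)=\max_{1\le t'\le t}\Big[W(t')+\lambda\int_{t'}^t\sum_i|\theta_i|\,dR_i\Big].$$

Both $W$ and $\lambda\int\sum_i|\theta_i|\,dR_i$ have drift at most $\lambda\|\theta\|\le Q$ and volatility at most $\varepsilon W/m$. By Doob's inequality and Gronwall's lemma,

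$$\mathrm E[W(2)]\le\mathrm E[Q(2)]\le e(1+C\varepsilon).$$

Expected utility is therefore at most $\varphi_p(e)+o(1)$, uniformly over such strategies.

Now fix a small $s>0$. Hold $\theta=(s,-s)$ until $\tau=\min\{1,\inf\{t:|B(t)|=1\}\}$, and no stock from $\tau$ until date 1. This is admissible. As $\varepsilon\to0$, we have $W(1)\to1$ and

$$Q(1)-W(1)\to2\lambda s\Big(B_1(\tau)-\min_{t\le\tau}B_1(t)\Big)=:(1-\lambda)D,$$

both uniformly. Thus $(w,h)\to(1,1+D)$, where $P(D>0)>0$. For small $s$ we also have $w/h\ge v_1$. Continue with the long-only feedback used in (26). Expected utility tends to

$$\mathrm E\big[\varphi_p(e\,\Phi_\lambda(1,1+D))\big]>\varphi_p(e).$$

So the investor gambles when $\varepsilon$ is small. □
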